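\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,a4wide}

\newcommand{\prob}{\text{Prob}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\setQ}{\mathbb{Q}}
\newcommand{\fam}{\mathscr{C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\begin{document}
\begin{frontmatter}
\title{Proper consistency without a prior on discrete estimation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
An estimation method is properly consistent if it is consistent on every discrete estimation problem on which consistency is possible. Brand and Hendrey showed that Maximum A Posteriori has this property, and obtained frequentist methods with it by choosing one prior for every countable parameter space. We ask whether an explicit frequentist method can do the same. We show that no measurable method can, so that some form of the axiom of choice is indispensable. More precisely, a family of parameter spaces has a properly consistent frequentist Borel method if and only if priors can be assigned to its members in a Borel way. This fails even for the compact countable sets. Lastly, we show that between Maximum Likelihood and Maximum A Posteriori lies a chain of frequentist Borel methods, of length $\omega_1$, that no such method bounds.
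\end{abstract}
\end{frontmatter}

\section{Introduction}

It has been known since Doob \cite{Doob} that a prior on a countable parameter space secures consistency under almost no assumptions, and Hutter \cite{Hutter} gives a predictive counterpart for arbitrary dependent observations. Maximum Likelihood (ML) needs further conditions, such as those of Wald \cite{Wald}. Dowe \cite{Dowe1998,Dowe2011} conjectured that only Minimum Message Length and closely related Bayesian methods combine general consistency with invariance under reparametrisation. Brand and Hendrey \cite{BH} examined these matters by arranging estimators in a hierarchy. Its highest occupied level, \emph{proper consistency}, contains Maximum A Posteriori (MAP). Approximate ML is one level lower, and Strict Minimum Message Length is lower still.

Brand and Hendrey also place some frequentist estimators at the level of MAP \cite[Section 3.4]{BH}. They fix a ``canonical prior'' on each countable $\Theta\subset\setR^d$ and use it in place of the statistician's own. The construction is correct, but it makes uncountably many arbitrary choices, and it produces Bayesian estimators in all but name. We ask whether there is any other way. Can a method that sees only the set of hypotheses and their likelihoods be properly consistent, and also be written down?

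We take ``written down'' to mean Borel measurable in the problem. This allows any countable combination of sums, suprema, limits and case distinctions. It includes methods that first compute a prior from the model by a Borel formula, in the manner of objective Bayesian inference \cite{KW96,BBS}, even if that prior is improper or depends on the data. We call such methods \emph{Borel rules}. Our results are the following.
\begin{enumerate}
\item No Borel rule is properly consistent. On a family of problems with polynomial likelihoods, all solved by MAP with any prior, every Borel rule is inconsistent at \emph{every} parameter of almost every problem (Theorem~\ref{T:lines}).
\item A Borel rule can be consistent on all countable restrictions of a model only if the unrestricted model already has a consistent estimator (Theorem~\ref{T:transfer}).
\item A family of parameter spaces has a properly consistent Borel rule if and only if it has Borel canonical priors (Theorem~\ref{T:main}). For a Borel family without such priors, a single continuous model defeats every Borel rule (Theorem~\ref{T:dichotomy}).
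\item The compact parameter spaces have no Borel canonical priors (Theorem~\ref{T:compact}). As a result, the gap between ML and MAP contains a strictly increasing $\omega_1$-sequence of Borel rules with no Borel upper bound (Theorem~\ref{T:hierarchy}).
\end{enumerate}
The third is the main result: wherever any Borel rule is properly consistent, the construction of \cite{BH} can be carried out measurably. Its proof also gives a measurable form of the part of Dowe's conjecture that excludes frequentist methods (Corollary~\ref{C:invariant}).

Several ingredients are classical. Uncountable families of pairwise singular measures need not have consistent estimators \cite{Blackwell,MPW}, and our line model is an example of this familiar kind. The second result adapts the category argument behind Friedman's Borel diagonalisation theorem \cite{Friedman}, and the fourth adapts Steel's forcing with tagged trees \cite{Steel}. Enumerating countable sets in an invariant Borel way is an instance of invariant uniformisation, studied by Kechris and Wolman \cite{KeWo}. An estimator, however, does not enumerate the parameters at which it is consistent: the sample mean serves uncountably many. Our main new step is to recover a prior from the sensitivity of a rule to each hypothesis, measured by Owen's Shapley decomposition of variance \cite{Owen}. The nearest result in learning theory that we know of is by Charikar, Kleinberg and Pabbaraju \cite{CKP}. They show that finite colourings which make every countable collection of languages identifiable exist but cannot be Borel. Their restriction is on the annotation of the data, whereas ours is on the estimation method.

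Section~\ref{S:def} defines rules and canonical priors. Section~\ref{S:freq} proves the first two results, Section~\ref{S:priors} the third, and Section~\ref{S:compact} the fourth.

\section{Definitions}\label{S:def}

\subsection{Estimation Problems}

Observations take values in $\setN\cup\{0\}$, and other finite alphabets are identified with subsets of this one. If $P$ is a distribution on infinite observation sequences and $s$ is a finite string, $P(s)$ is the probability that the sequence begins with $s$. Distributions carry the Polish topology generated by the maps $P\mapsto P(s)$.

\begin{defi}
Fix $d\ge1$. A \emph{model} is a family $(P_\theta)_{\theta\in\Omega}$ of distinct distributions indexed by an infinite set $\Omega\subseteq\setR^d$. A \emph{parameter space} is a countably infinite set $\Theta\subset\setR^d$, and a \emph{problem} is a model indexed by a parameter space. A problem is \emph{binomial} if each $P_\theta$ is i.i.d.\ Bernoulli with some success probability $p_\theta\in(0,1)$.
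\end{defi}

An \emph{estimator} is a function $\hat\theta$ from non-empty finite strings to $\setR^d$, and $\hat\theta_n$ is its restriction to strings of length $n$. It is \emph{consistent at $\theta$} if $\hat\theta_n(\mathbf{x}_{1:n})\to\theta$ in $P_\theta$-probability, and \emph{strongly} so if the convergence is almost sure. It is (strongly) consistent on a model if this holds at every parameter.

We allow estimates outside $\Theta$. This strengthens our negative results, and it is needed to make the question a statistical one. Otherwise even approximate ML would be excluded, merely because no measurable function picks a point from each coset of $\setQ$.

A problem has \emph{convergent likelihood ratios} if $P_{\theta'}(\mathbf{x}_{1:n})/P_\theta(\mathbf{x}_{1:n})\to0$ almost surely under $P_\theta$ whenever $\theta'\ne\theta$. The ratio converges to the density of the absolutely continuous part of $P_{\theta'}$, so the condition says that the $P_\theta$ are pairwise singular. Every binomial problem satisfies it.

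\begin{lemma}[{\cite[Section 3]{BH}}]\label{L:BH}
A problem has a consistent estimator if and only if it has convergent likelihood ratios. In that case MAP is strongly consistent for every everywhere positive prior.
\end{lemma}

\subsection{Rules}

A \emph{listing} of $\Theta$ is a sequence $e=(e_i)_{i\in\setN}$ that enumerates it without repetition. A listing of a problem on $\Theta$ is a sequence $(e_i,P_{e_i})_{i\in\setN}$ with $e$ a listing of $\Theta$. Listings form Borel subsets of Polish spaces. A family of parameter spaces, or of problems, is \emph{Borel} if the set of all listings of its members is Borel.

\begin{defi}
A \emph{rule} $\delta$ assigns an estimator $\delta^T$ to each problem $T$. It is a \emph{Borel rule} if, for every string $s$, the map from listings to $\setR^d$ that sends each listing of $T$ to $\delta^T(s)$ is Borel. It is \emph{properly consistent over} a family $\fam$ of parameter spaces if $\delta^T$ is consistent on $T$ whenever $T$ has convergent likelihood ratios and its parameter space is in $\fam$. We omit $\fam$ when it contains all parameter spaces.
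\end{defi}

A rule may thus compute with a listing, but its answer may not depend on the listing used. This is what makes it frequentist, since a preferred listing supplies the prior $\Pi(e_i)=2^{-i}$. Note that ``$\hat\theta$ converges to $\theta$ in $P$-probability'' is a Borel condition on $(\hat\theta,\theta,P)$, because each error probability is a countable sum of Borel functions. Hence the problems on which a given Borel rule is consistent form a Borel family.

In \cite{BH} a method is \emph{likelihood consistent} if it is consistent on all problems with distinctive likelihoods. These are exactly the problems on which all approximate ML estimators are strongly consistent \cite[Section 4.2]{BH}. Borel rules reach this level, by the following selection theorem.

\begin{lemma}[Kuratowski and Ryll-Nardzewski {\cite[12.13]{Kechris}}]\label{L:selector}
For each $m$ there is a map $\sigma$ choosing a point from every non-empty closed $F\subseteq\setR^m$ that is measurable for the $\sigma$-algebra generated by the sets $\{F:F\cap V\neq\emptyset\}$ with $V$ open.
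\end{lemma}

\begin{lemma}\label{L:ML}
There is a likelihood consistent Borel rule.
\end{lemma}

\begin{proof}
Let $A(s)\defeq\{\theta\in\Theta:P_\theta(s)\ge(1-1/|s|)\sup_{\theta'}P_{\theta'}(s)\}$ and $\delta^T(s)\defeq\sigma(\overline{A(s)})$. The closure meets an open set $V$ exactly when some $e_i$ lies in $A(s)\cap V$, so the rule is Borel. Each $\delta^T(s)$ is within $1/|s|$ of a point of $A(s)$, and these points form an approximate ML estimator.
\end{proof}

\subsection{Canonical Priors}

\begin{defi}
A \emph{Borel weighting} assigns to each parameter space a summable function $w_\Theta:\Theta\to[0,\infty)$, in such a way that $w_\Theta(e_i)$ is a Borel function of the listing $e$ for each $i$. It \emph{covers} $\Theta$ if $w_\Theta$ is everywhere positive. A family $\fam$ has \emph{Borel canonical priors} if one Borel weighting covers all its members.
\end{defi}

For example, one prior on $\setQ^d$ covers all parameter spaces contained in $\setQ^d$.

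\begin{lemma}\label{L:MAP}
If $\fam$ has Borel canonical priors, some Borel rule is strongly consistent on every problem with convergent likelihood ratios whose parameter space is in $\fam$.
\end{lemma}

\begin{proof}
Unless it vanishes identically, the summable function $w_\Theta(\theta)P_\theta(s)$ has a finite non-empty set of maximisers. Let $\delta^T(s)$ be the lexicographically least of them, or $0$ in the vanishing case. This rule is Borel, and Lemma~\ref{L:BH} applies.
\end{proof}

\section{Frequentist Inconsistency}\label{S:freq}

In this section we show that Borel rules do not reach the level of MAP. Both arguments use a zero--one law to show that a rule must give the same estimator to many different countable restrictions of one model.

\subsection{The Line Model}

\begin{defi}
The \emph{line model} $(R_\theta)$ is indexed by $\theta=(a,b)\in[0,1]^2$. A hidden variable $\mathbf{u}$ is drawn uniformly from $(0,1)$, and $\mathbf{v}\defeq(1-\mathbf{u})a+\mathbf{u}b$. Given $\mathbf{u}$, the observations are i.i.d.\ pairs of independent bits with success probabilities $\mathbf{u}$ and $\mathbf{v}$.
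\end{defi}

Each $R_\theta(s)$ is a polynomial in $\theta$. The limiting frequencies reveal a random point $(\mathbf{u},\mathbf{v})$ on the line through $(0,a)$ and $(1,b)$. Two distinct lines share at most one point, so the $R_\theta$ are pairwise singular. By Lemma~\ref{L:BH}, MAP is strongly consistent on every countable restriction of the model.

\begin{lemma}\label{L:lines}
Let $\boldsymbol\theta$ have an absolutely continuous distribution on $[0,1]^2$, let $\mathbf{x}$ be drawn from $R_{\boldsymbol\theta}$, and let $\boldsymbol\xi$ be independent of $(\boldsymbol\theta,\mathbf{x})$. Then no sequence of Borel functions of $(\mathbf{x},\boldsymbol\xi)$ converges to $\boldsymbol\theta$ in probability.
\end{lemma}

\begin{proof}
Otherwise a subsequence converges almost surely, so $\boldsymbol\theta=f(\mathbf{x},\boldsymbol\xi)$ almost surely for some Borel $f$. Generate $\mathbf{x}$ as $\Phi(\mathbf{u},\mathbf{v},\boldsymbol\eta)$, by comparing $\mathbf{u}$ and $\mathbf{v}$ with an independent sequence $\boldsymbol\eta$ of uniform variables. For fixed $(u,\eta,\xi)$, consider the set of $(a,b)$ satisfying
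\[
(a,b)=f\big(\Phi(u,(1-u)a+ub,\eta),\xi\big).
\]
It is Borel and meets each of the parallel lines $(1-u)a+ub=v$ at most once, so it is Lebesgue null. Since $\boldsymbol\theta$ is independent of $(\mathbf{u},\boldsymbol\eta,\boldsymbol\xi)$, we get $\prob(\boldsymbol\theta=f(\mathbf{x},\boldsymbol\xi))=0$, a contradiction.
\end{proof}

For $t\in\setR^2$, let $T_t$ be the restriction of the line model to $\Theta_t\defeq(t+\setQ^2)\cap[0,1]^2$.

\begin{thm}\label{T:lines}
Let $\delta$ be a rule such that $t\mapsto\delta^{T_t}(s)$ is Lebesgue measurable for every $s$. Then, for almost every $t$, the estimator $\delta^{T_t}$ is inconsistent at every $\theta\in\Theta_t$. In particular, this holds for every Borel rule.
\end{thm}

\begin{proof}
Each function $t\mapsto\delta^{T_t}(s)$ is measurable and invariant under rational translations, and so is almost everywhere constant. There are countably many strings, so one estimator $\hat\theta$ equals $\delta^{T_t}$ for almost all $t$.

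Let $G\subseteq[0,1]^2$ be the Borel set on which $\hat\theta$ is consistent. If $G$ had positive measure, we could draw $\boldsymbol\theta$ uniformly from $G$. Dominated convergence would give $\hat\theta_n(\mathbf{x}_{1:n})\to\boldsymbol\theta$ in probability, contrary to Lemma~\ref{L:lines}. Thus $G+\setQ^2$ is null, and $\Theta_t$ misses $G$ for almost all $t$.

For the last claim, an enumeration of $\setQ^2$ gives a listing of $T_t$ that is Borel in $t$.
\end{proof}

The hierarchy of \cite{BH} concerns estimator classes, so we translate the theorem into those terms. Call a frequentist class \emph{stagewise} if it follows the convention of \cite[Section 2.2]{BH}: for each $T$ and $n$ there is a set $\mathscr{E}_n(T)$ of $\Theta$-valued functions of $x_{1:n}$, independent of any prior, and $\hat\theta$ belongs to the class when $\hat\theta_n\in\mathscr{E}_n(T)$ for all large $n$. (Some such convention is needed to exclude ``the class of all consistent estimators''.) The class is properly consistent if, on each problem with convergent likelihood ratios, it is non-empty and all its members are consistent.

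\begin{cor}\label{C:choice}
Suppose a stagewise frequentist class is properly consistent.
\begin{enumerate}
\item For some $n$, the set $\{(t,f):f\in\mathscr{E}_n(T_t)\}\subseteq\setR^2\times(\setR^2)^{4^n}$ is not analytic, and hence not Borel.
\item It follows in Zermelo--Fraenkel set theory with dependent choice (ZF+DC) that there is a set which is not Lebesgue measurable.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\delta^{T_t}_n\defeq\sigma(\overline{\mathscr{E}_n(T_t)})$, or $0$ if $\mathscr{E}_n(T_t)$ is empty. For each $t$ and all large $n$, this function is uniformly within $1/n$ of a member of $\mathscr{E}_n(T_t)$. Hence every $\delta^{T_t}$ is consistent. By Theorem~\ref{T:lines} and Lemma~\ref{L:selector}, there are an $n$ and an open $V$ for which $\{t:\mathscr{E}_n(T_t)\cap V\ne\emptyset\}$ is not Lebesgue measurable. Projections of analytic sets are measurable, which gives the first claim. The argument uses no choice beyond DC, which gives the second.
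\end{proof}

If an inaccessible cardinal is consistent with ZFC, then ZF+DC is consistent with all sets being Lebesgue measurable \cite{Solovay}. The existence of these classes is then unprovable in ZF+DC. The proper consistency of MAP, in contrast, is a theorem of ZF+DC.

\subsection{Countable Restrictions of a Model}

For a Bayesian, restricting the line model to any countable set turns an impossible task into a possible one. We now show that a Borel rule never obtains such a guarantee, whatever the model. No regularity of $\Omega$ or of $\theta\mapsto P_\theta$ is assumed.

\begin{thm}\label{T:transfer}
Some Borel rule is consistent on every countably infinite restriction of a model $(P_\theta)_{\theta\in\Omega}$ if and only if some estimator is consistent on the whole model.
\end{thm}

\begin{proof}
\emph{if}: Assign that estimator to every problem.

\emph{only if}: Let $\delta$ be such a rule. As in the category proof of Friedman's theorem \cite{Friedman}, give $\Omega$ the \emph{discrete} topology. The set $Z$ of injective sequences is closed in $\Omega^\setN$, so it is completely metrisable. For $e\in Z$, let $D(e)$ be the estimator that $\delta$ assigns to the problem listed by $(e_i,P_{e_i})_i$. This listing is continuous in $e$. Thus $D^{-1}(V)$ is Borel in $Z$, and has the Baire property, for each open set $V$ in the product topology on estimators.

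Permutations of $\setN$ act on $Z$ by homeomorphisms that preserve $D$. Given two finite injective sequences, some parameter space has a listing beginning with the first and a listing beginning with the second. Hence any non-empty open subset of $Z$ can be moved by a permutation so as to meet any other. It follows that $D^{-1}(V)$ cannot be comeagre in one non-empty open set and meagre in another. It is therefore meagre or comeagre.

Letting $V$ range over a countable base shows that $D$ equals one estimator $\hat\theta$ on a comeagre set. For each $\theta\in\Omega$ this set meets the open set $\{e:e_1=\theta\}$. So $\hat\theta$ is consistent at every $\theta\in\Omega$.
\end{proof}

\section{The Necessity of Canonical Priors}\label{S:priors}

We now determine the families of parameter spaces over which proper consistency is attainable. The idea is to present a rule with a random problem and measure how strongly its answer depends on each hypothesis. These dependencies are summable. A rule that ignores the distribution belonging to $\theta$ can be consistent at $\theta$ only by luck, and the probabilities of such luck are summable too. Together they form a prior. We then show that, for Borel families, failure can be exhibited within a continuous model.

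\subsection{Extracting a Prior from a Rule}

\begin{lemma}[Hoeffding decomposition \cite{ES}]\label{L:ES}
Let $F$ be a bounded measurable function of countably many independent variables $(\mathbf{p}_i)_{i\in I}$, with values in a separable Hilbert space. For finite $A\subseteq I$ put
\[
F_A\defeq\sum_{B\subseteq A}(-1)^{|A\setminus B|}E\big(F\,\big|\,(\mathbf{p}_i)_{i\in B}\big).
\]
Then the $F_A$ are mutually orthogonal and $F=\sum_A F_A$ in $L^2$.
\end{lemma}

The usual statement is for real $F$ and finite $I$. This version follows by taking coordinates and applying martingale convergence. Following \cite{Owen}, define the \emph{Shapley effect} of $i$ by
\[
\phi_F(i)\defeq\sum_{A\ni i}\frac{E\|F_A\|^2}{|A|}.
\]
We need two properties. First, $\sum_i\phi_F(i)=\sum_{A\neq\emptyset}E\|F_A\|^2\le E\|F\|^2$. Second, if $\phi_F(i)=0$ then $F=\sum_{A\not\ni i}F_A$ is almost surely a function of the other variables, and so is independent of $\mathbf{p}_i$.

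\begin{defi}
The \emph{random binomial problem} $\mathbf{T}_\Theta$ is the binomial problem on $\Theta$ whose success probabilities $(\mathbf{p}_\theta)_{\theta\in\Theta}$ are independent and uniform on $(0,1)$.
\end{defi}

The $\mathbf{p}_\theta$ are almost surely distinct, and their joint distribution makes no reference to a listing.

\begin{lemma}\label{L:extract}
For every Borel rule $\delta$ there is a Borel weighting $w$ with the following property. If $w_\Theta(\theta)=0$ then, with probability $1$, the estimator $\delta^{\mathbf{T}_\Theta}$ is inconsistent at $\theta$.
\end{lemma}

\begin{proof}
Write $\mathbf{T}=\mathbf{T}_\Theta$. Let $h(y)\defeq y/(1+\|y\|)$, an injection of $\setR^d$ into its unit ball. With $s$ ranging over non-empty binary strings, put
\[
F\defeq\big(2^{-|s|}h(\delta^{\mathbf{T}}(s))\big)_s .
\]
This is an $\ell^2$-valued function of $(\mathbf{p}_\theta)_{\theta\in\Theta}$, with $\|F\|^2\le\sum_{n\ge1}2^n4^{-n}=1$. It determines $\delta^{\mathbf{T}}$ on all binary strings.

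Let $\mathbf{q}$ be a further independent uniform variable on $(0,1)$. Let $c(\theta)$ be the probability, over $(\mathbf{T},\mathbf{q})$, that $\delta^{\mathbf{T}}$ converges to $\theta$ in probability on i.i.d.\ Bernoulli$(\mathbf{q})$ observations. Limits in probability are unique, so these events are disjoint and $\sum_\theta c(\theta)\le1$. Define
\[
w_\Theta(\theta)\defeq\phi_F(\theta)+c(\theta).
\]
Then $\sum_\theta w_\Theta(\theta)\le2$, and $w_\Theta$ depends only on the set $\Theta$.

To see that $w$ is Borel, take a listing $e$ and realise $\mathbf{p}_{e_i}$ as the $i$th coordinate of $(0,1)^\setN$. Then $F$ is jointly Borel in $e$ and these coordinates, if we set it to $0$ when two of them coincide. The quantities $E\|F_A\|^2$ and $c(e_i)$ are obtained by iterated integration of bounded Borel functions against fixed measures, so they are Borel in $e$.

Finally, suppose $\phi_F(\theta)=0$. Then $F$ is independent of $\mathbf{p}_\theta$, so $(F,\mathbf{p}_\theta)$ has the same distribution as $(F,\mathbf{q})$. Therefore
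\begin{equation}\label{Eq:luck}
\prob\big(\delta^{\mathbf{T}}\text{ is consistent at }\theta\big)=c(\theta).
\end{equation}
If $w_\Theta(\theta)=0$, then \eqref{Eq:luck} applies and its right-hand side is $0$.
\end{proof}

This gives our main result, in which the family $\fam$ is arbitrary.

\begin{thm}\label{T:main}
For any family $\fam$ of parameter spaces, the following are equivalent.
\begin{enumerate}
\item $\fam$ has Borel canonical priors.
\item Some Borel rule is strongly consistent on all problems with convergent likelihood ratios and parameter space in $\fam$.
\item Some Borel rule is properly consistent over $\fam$.
\item Some Borel rule is consistent on all binomial problems with parameter space in $\fam$.
\item For some Borel rule $\delta$, every $\Theta\in\fam$ and every $\theta\in\Theta$, the estimator $\delta^{\mathbf{T}_\Theta}$ is consistent at $\theta$ with positive probability.
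\end{enumerate}
\end{thm}

\begin{proof}
$1\implies2$ is Lemma~\ref{L:MAP}. The implications $2\implies3\implies4\implies5$ are immediate. For $5\implies1$, the weighting of Lemma~\ref{L:extract} covers every member of $\fam$.
\end{proof}

In \cite[Section 4.1]{BH} the space $(\pi+\setQ)\cap(0,1)$ is used to show that ML estimates need not exist. Spaces of this form give an i.i.d.\ counterpart of Theorem~\ref{T:lines}.

\begin{cor}
Let $\delta$ be a Borel rule, with $d=1$. For almost every $t$ and almost every binomial problem on $(t+\setQ)\cap(0,1)$, the rule is inconsistent at every parameter.
\end{cor}

\begin{proof}
Take $w$ from Lemma~\ref{L:extract}. Let $m(t)$ be the least point of greatest weight in $(t+\setQ)\cap(0,1)$, or $-1$ if all its weights vanish. Then $m$ is Borel and invariant under rational translations, so it is almost everywhere constant. It takes each value in $(0,1)$ only countably often, so the constant is $-1$.
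\end{proof}

If invariance is required, as in Dowe's conjecture, the obstruction appears on a single parameter space. Let $G$ be a group of permutations of $\Theta$. For $g\in G$ and a problem $T$ on $\Theta$, let $gT$ be the problem that attaches $P_\theta$ to the parameter $g\theta$. A rule is \emph{$G$-invariant on $\Theta$} if, for all such $T$ and $g$, the estimator $\delta^T$ is $\Theta$-valued and $\delta^{gT}=g\circ\delta^T$.

\begin{cor}\label{C:invariant}
Some Borel rule is $G$-invariant on $\Theta$ and properly consistent over $\{\Theta\}$ if and only if all orbits of $G$ are finite. In particular, on no parameter space is a Borel rule both properly consistent and invariant under all relabellings.
\end{cor}

\begin{proof}
\emph{if}: Take an everywhere positive prior that is constant on each orbit, and use MAP, treating an identically zero likelihood as constant and positive. Break ties by a fixed Borel linear order on the distributions $P_\theta$, which are distinct.

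\emph{only if}: Repeat the proof of Lemma~\ref{L:extract} with $F\defeq(2^{-|s|}\mathbf{1}\{\delta^{\mathbf{T}}(s)=\theta\})_{s,\theta}$. Relabelling by $g$ preserves the distribution of $\mathbf{T}$ and permutes the coordinates of $F$. Hence $E\|F_{gA}\|^2=E\|F_A\|^2$, and $\phi_F$ is constant on orbits. Being summable, it vanishes on any infinite orbit. By \eqref{Eq:luck}, $c=1$ at every point of such an orbit, contradicting $\sum_\theta c(\theta)\le1$.
\end{proof}

\subsection{Continuous Models}

In a random binomial problem, nearby parameters have unrelated distributions. We now show that for Borel families this irregularity is not the cause of failure.

\begin{defi}
A \emph{Vitali subfamily} of $\fam$ is a Borel map that sends each $z\in\{0,1\}^\setN$ to a listing $e(z)$ of some $\Theta(z)\in\fam$, such that $\Theta(z)=\Theta(z')$ exactly when $z$ and $z'$ differ in finitely many places.
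\end{defi}

\begin{lemma}[\cite{HKL,KeWo}]\label{L:HKL}
A Borel family with no Vitali subfamily has Borel canonical priors.
\end{lemma}

\begin{proof}
A Borel equivalence relation is \emph{smooth} if its classes are the fibres of a Borel map into a Polish space. Harrington, Kechris and Louveau \cite{HKL} proved that a Borel equivalence relation on a standard Borel space is smooth unless eventual equality on $\{0,1\}^\setN$ Borel reduces to it. Thus the relation of listing the same set is smooth on the listings of members of $\fam$.

For a smooth relation, every invariant Borel set with non-empty countable sections is the union of the graphs of a sequence of invariant Borel functions $g_n$ \cite[Theorem 2.7]{KeWo}. Apply this to $\{(e,\theta):\theta\text{ occurs in }e\}$. Give $\theta$ the weight $2^{-n}$ for the least $n$ with $g_n(e)=\theta$, and use zero weights outside $\fam$.
\end{proof}

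\begin{thm}\label{T:dichotomy}
For a Borel family $\fam$, exactly one of the following holds.
\begin{enumerate}
\item Some Borel rule is properly consistent over $\fam$.
\item There is a model $(P_\theta)_{\theta\in\setR^d}$ of pairwise singular, exchangeable processes on a finite alphabet, with $\theta\mapsto P_\theta$ continuous, such that every Borel rule is inconsistent on its restriction to some $\Theta\in\fam$.
\end{enumerate}
The second holds if and only if $\fam$ has a Vitali subfamily.
\end{thm}

\begin{proof}
The alternatives exclude each other. By Lemmas~\ref{L:HKL} and~\ref{L:MAP}, it suffices to derive the second from a Vitali subfamily.

Let $\mathbf{z}$ be a sequence of independent fair bits. We claim that the distribution of some $e_i(\mathbf{z})$ is not purely atomic. Otherwise $\Theta(\mathbf{z})$ is almost surely contained in a fixed countable set. Each event $\{y\in\Theta(\mathbf{z})\}$ is a tail event, so $\Theta(\mathbf{z})$ is then almost surely constant. This is impossible, since $z\mapsto\Theta(z)$ is countable-to-one. Fix such an $i$, and let $\mu$ be the normalised non-atomic part of the distribution of $e_i(\mathbf{z})$.

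By the isomorphism theorem for measures \cite[17.41]{Kechris}, there is a Borel bijection $g:\setR^d\to[0,1]^2$ carrying $\mu$ to Lebesgue measure. By Lusin's theorem, the restriction of $g$ to some compact $C$ with $\mu(C)>0$ is continuous. By Tietze's theorem, this restriction has a continuous extension $\tilde g:\setR^d\to[0,1]^2$. Put
\[
r(\theta)\defeq\operatorname{dist}(\theta,C)\cdot(1,\theta)\in\setR^{d+1}.
\]
Then $r$ is continuous, vanishes exactly on $C$, and is injective off $C$.

Under $P_\theta$, draw a sequence from the line model $R_{\tilde g(\theta)}$. Append to each observation $d+1$ independent bits, the $j$th having success probability $1/(1+\exp(r_j(\theta)))$. This model is continuous and exchangeable. Let $\theta\ne\theta'$. If $r(\theta)\ne r(\theta')$, the appended bits have different limiting frequencies. Otherwise both points lie in $C$, so $\tilde g(\theta)\ne\tilde g(\theta')$. In either case $P_\theta$ and $P_{\theta'}$ are singular.

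Suppose a Borel rule is consistent on the restriction of this model to every $\Theta(z)$. Its estimator is a Borel function of $z$ that is unaffected by finite changes, so it almost surely equals one fixed $\hat\theta$. Thus $\hat\theta$ is almost surely consistent at $e_i(\mathbf{z})$, and hence is consistent at $\mu$-almost every point.

Draw $\boldsymbol\theta$ from $\mu(\cdot\,|\,C)$ and the data from $P_{\boldsymbol\theta}$. Then $\tilde g(\hat\theta_n(\mathbf{x}_{1:n}))\to g(\boldsymbol\theta)$ in probability. But $g(\boldsymbol\theta)$ has a density bounded by $1/\mu(C)$, and the data consist of a draw from $R_{g(\boldsymbol\theta)}$ together with independent fair bits. This contradicts Lemma~\ref{L:lines}.
\end{proof}

\section{Compact Parameter Spaces}\label{S:compact}

The explicit parameter spaces used so far were dense in an interval or a square. We now turn to compact ones. Here canonical priors exist under any countable bound on the Cantor--Bendixson rank, but we show that no Borel weighting handles all ranks together. This yields the promised chain of rules.

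\subsection{Bounded and Unbounded Rank}

Let $\Theta^{(0)}=\Theta$, let $\Theta^{(\beta+1)}$ be $\Theta^{(\beta)}$ with its isolated points removed, and take intersections at limit ordinals. Put $\fam_\alpha\defeq\{\Theta:\Theta^{(\alpha)}=\emptyset\}$. Every compact parameter space lies in $\fam_\alpha$ for some countable $\alpha$.

\begin{lemma}\label{L:rank}
For every countable $\alpha$, the family $\fam_\alpha$ has Borel canonical priors.
\end{lemma}

\begin{proof}
Fix a base $V_1,V_2,\ldots$ of $\setR^d$. For $\theta\in\Theta^{(\beta)}\setminus\Theta^{(\beta+1)}$ with $\beta<\alpha$, let $j(\theta)$ be the least $j$ with $V_j\cap\Theta^{(\beta)}=\{\theta\}$. The sets $\Theta^{(\beta)}$ decrease, so $j$ is injective. Put $w_\Theta(\theta)=2^{-j(\theta)}$, and $w_\Theta=0$ on $\Theta^{(\alpha)}$. By induction on $\beta\le\alpha$, each condition $e_i\in\Theta^{(\beta)}$ is Borel in $e$. Hence $w$ is a Borel weighting.
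\end{proof}

For the negative result we build compact sets by finite approximations, labelled with ordinals in the manner of \cite{Steel}. Identify $\{0,1\}^\setN$ with a Cantor set in $\setR^d$. Until the end of this subsection, listings are of subsets of this Cantor set.

\begin{defi}
A \emph{sketch} $p$ consists of
\begin{itemize}
\item a non-empty set of binary strings of one common length, called \emph{cells};
\item a countable ordinal $\rho_p(s)$ for each cell $s$, called its \emph{tag}, with at least one tag positive;
\item an assignment of the \emph{names} $1,\ldots,k$, for some $k\ge0$, to distinct cells.
\end{itemize}
A sketch $q$ \emph{refines} $p$ if three conditions hold. Every cell of $q$ properly extends a cell of $p$. For each cell $s$ of $p$, exactly one cell of $q$ extending $s$, called its \emph{heir}, has tag $\rho_p(s)$, and the other cells extending $s$ have smaller tags. Every name used in $p$ passes to the heir of its cell.
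\end{defi}

Refinement is transitive, and each sketch has countably many refinements. Let $Z_p$ be the Polish space of sequences $z=(p_1,p_2,\ldots)$ in which $p_1$ refines $p$ and each later term refines its predecessor. Let $K(z)$ be the compact set of points that begin with a cell of $p_k$ for every $k$. Along such a point the tags can decrease only finitely often, so from some stage on the point always passes from a cell to its heir.

Call $z$ \emph{complete} if the number of cells tends to infinity and, for infinitely many $k$, all cells of $p_k$ are named. A cell with positive tag can always split off a new cell with tag $0$, so the complete sequences form a dense $G_\delta$ set. For complete $z$, let $e_i(z)$ be the limit of the cells named $i$. By the preceding paragraph, $e(z)$ is a listing of $K(z)$. It depends continuously on the complete sequence $z$.

Say that $p$ \emph{forces} a Borel set $B$ of listings if $e(z)\in B$ for a comeagre set of $z\in Z_p$. The sequences beginning with given terms $p_1,\ldots,p_k$ form a basic open subset of $Z_p$. Deleting these terms is a homeomorphism onto $Z_{p_k}$ that preserves completeness and $e$. Together with the Baire property of Borel sets, this gives the following facts.
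\begin{enumerate}
\item[(a)] $p$ forces a countable intersection exactly when it forces each of its terms, and $p$ never forces $\emptyset$.
\item[(b)] If $p$ forces $B$, so does every refinement of $p$.
\item[(c)] $p$ forces the complement of $B$ exactly when no refinement of $p$ forces $B$.
\end{enumerate}

Write $p\sim_\gamma q$ if $p$ and $q$ have the same cells and the same assignment of names, and $\min(\rho_p,\gamma)=\min(\rho_q,\gamma)$. This relation becomes stricter as $\gamma$ grows. The next lemma says that a Borel set cannot tell large tags apart.

\begin{lemma}\label{L:retag}
For every Borel set $B$ of listings there is a countable $\gamma$ such that, whenever $p\sim_\gamma q$, the sketch $p$ forces $B$ if and only if $q$ does.
\end{lemma}

\begin{proof}
We first prove the following retagging property.
\begin{equation}\label{Eq:retag}
\text{If $p\sim_{\gamma+1}q$ and $p'$ refines $p$, then some $q'$ refines $q$ and has $q'\sim_\gamma p'$.}
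\end{equation}
Give $q'$ the cells and names of $p'$. Let $s'$ be such a cell, extending the cell $s$ of $p$. If $s'$ is the heir of $s$ in $p'$, tag it $\rho_q(s)$. Otherwise tag it $\min(\rho_{p'}(s'),\gamma)$. In the second case $\rho_{p'}(s')<\rho_p(s)$, so
\[
\min(\rho_{p'}(s'),\gamma)<\min(\rho_p(s),\gamma+1)=\min(\rho_q(s),\gamma+1)\le\rho_q(s).
\]
Thus $q'$ refines $q$, and $q'\sim_\gamma p'$ by construction.

Now let $B$ be the set of listings in which the $m$th digit of $e_i$ is $0$. Then $p$ forces $B$ exactly when, in every refinement of $p$ that uses the name $i$ and has cells of length at least $m$, the cell named $i$ has $m$th digit $0$. By \eqref{Eq:retag} with $\gamma=0$, this condition is preserved by $\sim_1$. Sets of this form generate the Borel $\sigma$-algebra.

If $\gamma$ works for $B$, then $\gamma+1$ works for its complement, by (c) and \eqref{Eq:retag}. If $\gamma_n$ works for $B_n$, then $\sup_n\gamma_n$ works for $\bigcap_nB_n$, by (a). The lemma follows.
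\end{proof}

\begin{thm}\label{T:compact}
The compact parameter spaces have no Borel canonical priors. Consequently, every Borel rule is inconsistent on some binomial problem with a compact parameter space.
\end{thm}

\begin{proof}
Suppose a Borel weighting $w$ covers them all. List the points of each covered $\Theta$ as $f_1(\Theta),f_2(\Theta),\ldots$ in order of decreasing weight, breaking ties lexicographically. This exhausts $\Theta$, because the weights are positive and summable. Among the listings $e$ of covered sets $\Theta$, define the Borel sets
\[
B_{j,s}\defeq\{e:f_j(\Theta)\text{ begins with }s\},\qquad H_j\defeq\{e:f_j(\Theta)=e_1\}.
\]
Choose one countable $\gamma$ that satisfies Lemma~\ref{L:retag} for all the sets $B_{j,s}$.

Let $p$ have the empty string as its only cell, with tag $\gamma+1$ and name $1$. Every complete $z\in Z_p$ has $e(z)\in\bigcup_jH_j$. By (a) and (c), some refinement $q$ of $p$ forces some $H_j$. Let $s$ be the cell of $q$ named $1$, whose tag is $\gamma+1$, and let $k$ be the first name not used in $q$.

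For $b\in\{0,1\}$ define a refinement $q_b$ of $q$ as follows. Split $s$ into the cells $s0$ and $s1$. The cell $sb$ gets tag $\gamma+1$ and name $1$, and its sibling gets tag $\gamma$ and name $k$. Every other cell $t$ is replaced by its heir $t0$. By (b), $q_b$ forces $H_j$. It also forces $e_1$ to begin with $sb$. Hence $q_b$ forces $B_{j,sb}$.

Let $\tilde q_1$ be $q_1$ with the names $1$ and $k$ exchanged. Making this exchange in every term is a homeomorphism from $Z_{q_1}$ to $Z_{\tilde q_1}$ that preserves completeness and $K$. Membership of $B_{j,s1}$ depends only on the set listed, so $\tilde q_1$ also forces $B_{j,s1}$.

Now $\tilde q_1$ and $q_0$ differ only in which of $s0$ and $s1$ has tag $\gamma$ and which has tag $\gamma+1$. Thus $\tilde q_1\sim_\gamma q_0$, and $q_0$ forces both of the disjoint sets $B_{j,s0}$ and $B_{j,s1}$. This contradicts (a).

The second claim follows from Theorem~\ref{T:main}.
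\end{proof}

\subsection{The Hierarchy of Borel Rules}

Say that $\delta'$ \emph{dominates} $\delta$ if it is consistent on every problem on which $\delta$ is, and that it does so \emph{strictly} if it is also consistent on some other problem.

\begin{thm}\label{T:hierarchy}
For any countably many Borel rules, there is a Borel rule that strictly dominates them all. However, there is a sequence $(\delta_\alpha)_{\alpha<\omega_1}$ of likelihood consistent Borel rules, each strictly dominating its predecessors, such that no Borel rule dominates every $\delta_\alpha$.
\end{thm}

\begin{proof}
Given a countable list of Borel rules, apply to each problem the first rule on the list that is consistent on it, and the zero estimator if there is none. This is a Borel rule dominating the whole list. By Theorem~\ref{T:compact} it fails on some binomial problem $T_0$. The listings of $T_0$ form a Borel set, so we may redefine the rule on $T_0$ alone to be a MAP estimator. The domination is then strict.

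By recursion, choose $\delta_\alpha$ to dominate strictly the rule of Lemma~\ref{L:ML}, all $\delta_\beta$ with $\beta<\alpha$, and a Borel rule that is properly consistent over $\fam_\alpha$. The last exists by Lemmas~\ref{L:rank} and~\ref{L:MAP}. A Borel rule dominating every $\delta_\alpha$ would be properly consistent over all compact parameter spaces, contradicting Theorem~\ref{T:compact}.
\end{proof}

Our final result shows that the obstruction on compact spaces differs from that of Theorem~\ref{T:dichotomy}, in that continuity removes it. The family of compact parameter spaces therefore satisfies neither alternative of that theorem, and the assumption there that $\fam$ is Borel cannot be dropped.

\begin{thm}
Some Borel rule is strongly consistent on every problem with convergent likelihood ratios for which $\Theta$ is compact and $\theta\mapsto P_\theta$ is continuous.
\end{thm}

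\begin{proof}
Call $f$ \emph{simple of order $m$} if it maps strings of length $m$ to $\setQ^d$ and vanishes on all but finitely many. Fix an enumeration of the simple functions. For a given problem, let $f_k$ be the first one satisfying
\[
\sup_{\theta\in\Theta}E_{P_\theta}\|f_k-\theta\|<2^{-k}.
\]
On $n$ observations, use $f_k$ for the largest $k\le n$ such that $f_k$ exists and has order at most $n$. Output $0$ if there is no such $k$. This rule is Borel. If every $f_k$ exists, the chosen index tends to infinity, and $\sum_k\|f_k-\theta\|$ has finite expectation under each $P_\theta$. The rule is then strongly consistent.

It remains to show that every $f_k$ exists under the stated assumptions. Let $\hat\theta$ be a $\Theta$-valued MAP estimator, and put $r_n(\theta)\defeq E_{P_\theta}\|\hat\theta_n-\theta\|$. By Scheff\'e's lemma, the distribution of $\mathbf{x}_{1:n}$ is continuous in $\theta$ in total variation, so $r_n$ is continuous. The $r_n$ are uniformly bounded and tend to $0$ pointwise, and hence weakly in $C(\Theta)$. By Mazur's lemma, for any $\epsilon>0$ some finite convex combination of them is uniformly below $\epsilon$.

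The same combination of the $\hat\theta_n$ is a bounded function of $\mathbf{x}_{1:m}$ for some $m$. By convexity of the norm, its expected error is uniformly below $\epsilon$. The distributions of $\mathbf{x}_{1:m}$ form a compact set in total variation, so they are uniformly tight. Truncating and rounding therefore gives a simple function whose expected error is uniformly below $2\epsilon$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBS} J.~O. Berger, J.~M. Bernardo, D. Sun, Objective priors for discrete parameter spaces, J. Amer. Statist. Assoc. 107 (2012) 636--648.
\bibitem{Blackwell} D. Blackwell, There are no Borel SPLIFs, Ann. Probab. 8 (1980) 1189--1190.
\bibitem{BH} M. Brand, T. Hendrey, A taxonomy of estimator consistency on discrete estimation problems, arXiv:1909.05582 (2019).
\bibitem{CKP} M. Charikar, J. Kleinberg, C. Pabbaraju, Globally consistent coloring schemes for language identification, arXiv:2607.11606 (2026).
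\bibitem{Doob} J.~L. Doob, Application of the theory of martingales, in: Le Calcul des Probabilit\'es et ses Applications, CNRS, Paris, 1949, pp. 23--27.
\bibitem{Dowe2011} D.~L. Dowe, MML, hybrid Bayesian network graphical models, statistical consistency, invariance and uniqueness, in: Handbook of the Philosophy of Science, Vol. 7, Elsevier, 2011, pp. 901--982.
\bibitem{Dowe1998} D.~L. Dowe, R.~A. Baxter, J.~J. Oliver, C.~S. Wallace, Point estimation using the Kullback--Leibler loss function and MML, in: Proc. PAKDD-98, Springer, 1998, pp. 87--95.
\bibitem{ES} B. Efron, C. Stein, The jackknife estimate of variance, Ann. Statist. 9 (1981) 586--596.
\bibitem{Friedman} H. Friedman, On the necessary use of abstract set theory, Adv. Math. 41 (1981) 209--280.
\bibitem{HKL} L.~A. Harrington, A.~S. Kechris, A. Louveau, A Glimm--Effros dichotomy for Borel equivalence relations, J. Amer. Math. Soc. 3 (1990) 903--928.
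\bibitem{Hutter} M. Hutter, Discrete MDL predicts in total variation, arXiv:0909.4588 (2009).
\bibitem{KW96} R.~E. Kass, L. Wasserman, The selection of prior distributions by formal rules, J. Amer. Statist. Assoc. 91 (1996) 1343--1370.
\bibitem{Kechris} A.~S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
\bibitem{KeWo} A.~S. Kechris, M. Wolman, Invariant uniformization, arXiv:2405.15111 (2024).
\bibitem{MPW} R.~D. Mauldin, D. Preiss, H. von Weizs\"acker, Orthogonal transition kernels, Ann. Probab. 11 (1983) 970--988.
\bibitem{Owen} A.~B. Owen, Sobol' indices and Shapley value, SIAM/ASA J. Uncertain. Quantif. 2 (2014) 245--251.
\bibitem{Solovay} R.~M. Solovay, A model of set-theory in which every set of reals is Lebesgue measurable, Ann. of Math. 92 (1970) 1--56.
\bibitem{Steel} J.~R. Steel, Forcing with tagged trees, Ann. Math. Logic 15 (1978) 55--74.
\bibitem{Wald} A. Wald, Note on the consistency of the maximum likelihood estimate, Ann. Math. Statist. 20 (1949) 595--601.
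\end{thebibliography}
\end{document}
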